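# A short proof of the weighted bootstrap central limit theorem for two-sample $L_p$ statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mojirsheibani and Pouliot (2016) proved that the weighted bootstrap version of the $L_p$ distance ($1\le p<\infty$) between two kernel density estimators is asymptotically normal when both samples have the same density. We give a short, self-contained proof that uses neither Gaussian coupling nor Poissonization. Given the data, the main part of the bootstrap process has finite-range dependence, so classical results on independent summands suffice. We assume a bounded, piecewise Lipschitz density, a compactly supported kernel of bounded variation, and iid weights with variance one and a finite moment of order $3p$. The sample sizes $m,n$ and the bandwidth $h$ need only satisfy $h\to0$ and $(m\wedge n)h^{5/2}\to\infty$. The limit holds conditionally on the data, in probability, and hence unconditionally.

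**Keywords:** Kernel density estimator, weighted bootstrap, $L_p$ distance, conditional CLT, finite-range dependence.

**Mathematics Subject Classification:** 62G07; 62G09; 60F05

## 1 Introduction

Let $f_{1,n}$ and $f_{2,m}$ be kernel density estimators with bandwidth $h$, computed from independent samples of sizes $n$ and $m$. Equality of the two underlying densities can be tested with

$$I_{m,n}(p)=\int|f_{1,n}(t)-f_{2,m}(t)|^p\,w(t)\,dt,\qquad 1\le p<\infty, \tag{1}$$

where $w$ is a weight function. Mojirsheibani and Pouliot (2016), cited below as MP, proposed a weighted bootstrap for this statistic. Their main result, Theorem 2, is an unconditional central limit theorem (CLT) for the bootstrap statistic when $w$ is the common density, estimated from the pooled sample.

One-sample CLTs for $p=2$ go back to Bickel and Rosenblatt (1973) and Hall (1984). For general $p$ there are two established methods. The first replaces the empirical process by a Gaussian one, as in Csörgő and Horváth (1988). Its bootstrap applications include Mojirsheibani (2007), Liu and Mojirsheibani (2015) and Zamini (2017). The proof in MP is of this kind. It rests on the strong approximation of Horváth, Kokoszka and Steinebach (2000), the Gaussian CLT of Csörgő and Horváth (1988, Lemma 6), and almost sure rates for density estimators.

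The second method makes the sample size Poisson, so that disjoint kernel windows become independent, and afterwards removes the Poissonization. See Horváth (1991), Beirlant and Mason (1995), Giné, Mason and Zaitsev (2003) and, recently, Owusu (2026). Lee, Song and Whang (2018) use it for the ordinary bootstrap.

The aim of this paper is to show that the theorem of MP needs neither method. Once the data are fixed, disjoint kernel windows contain different weights and are therefore already independent. Only the averages of the weights link distant windows, and their effect vanishes because the derivative of $|x|^p$ is odd. The resulting proof also gives the conditional CLT and relaxes the moment and bandwidth conditions. Remark A compares the assumptions and explains how we read the smoothness condition of MP.

The individual devices are known. Härdle and Mammen (1993) condition on the data to treat a wild bootstrap statistic with $p=2$. Giné, Mason and Zaitsev (2003), after Poissonizing, use finite-range dependence for the fluctuations and a Berry–Esseen type bound for the mean. Separating long blocks by short gaps is Bernstein's method; see Hoeffding and Robbins (1948). Our contribution is to apply these devices directly to the weighted bootstrap, for every $p\ge1$.

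## 2 Main results

### 2.1 *Background*

Let $X_1,\dots,X_n,Y_1,\dots,Y_m$ be independent, with common density $f$ and distribution function $F$. Put

$$f_{1,n}(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}h\Big),\qquad f_{2,m}(t)=\frac1{mh}\sum_{i=1}^mK\Big(\frac{t-Y_i}h\Big), \tag{2}$$

and let $f_{m+n}=(nf_{1,n}+mf_{2,m})/(m+n)$ be the pooled estimator.

**Condition $(\mathcal K)$.** The kernel $K$ has bounded variation and compact support, and $\int K=1$.

**Condition $(\mathcal F)$.** The density $f$ is bounded. Finitely many break points (possibly none) divide the line into open intervals on each of which $f$ is Lipschitz.

Write $\kappa=\int K^2$ and $r(u)=\kappa^{-1}\int K(s)K(s+u)\,ds$. Let $(N,N_u)$ be a standard bivariate normal pair with correlation $r(u)$, let $\Phi$ be the distribution function of $N$, and set

$$\sigma_1^2=\int\operatorname{Cov}\big(|N|^p,|N_u|^p\big)\,du. \tag{3}$$

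The Hermite expansion of the even function $|x|^p$ shows that the integrand is a nonzero power series in $r^2(u)$ with nonnegative coefficients and no constant term. Since $r$ is continuous and compactly supported, with $r(0)=1$, we have $0<\sigma_1^2<\infty$.

### 2.2 *The weighted bootstrap statistic*

**Condition $(\mathcal M)$.** The weights $\delta_1,\dots,\delta_n,\delta_1',\dots,\delta_m'$ are iid and independent of the data, with variance 1 and $E|\delta_1|^{3p}<\infty$.

Let $\bar\delta$ and $\bar\delta'$ be the averages of the two groups of weights. The bootstrap estimators $f_{1,nn}$ and $f_{2,mm}$ are obtained by multiplying the $i$th summands in (2) by $1+\delta_i-\bar\delta$ and $1+\delta_i'-\bar\delta'$, respectively. Define

$$\widetilde I_{m,n}(p)=\int\big|f_{1,nn}-f_{2,mm}-(f_{1,n}-f_{2,m})\big|^p f_{m+n}\,dt, \tag{4}$$

$$\widetilde\eta=E|N|^p\kappa^{p/2}\int|f_{m+n}|^{p/2}f_{m+n}\,dt,\qquad \widetilde\sigma^2=\sigma_1^2\kappa^p\int|f_{m+n}|^{p}f_{m+n}^2\,dt, \tag{5}$$

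and

$$\widetilde Z_{m,n}=(h\widetilde\sigma^2)^{-1/2}\Big\{\Big(\frac{mnh}{m+n}\Big)^{p/2}\widetilde I_{m,n}(p)-\widetilde\eta\Big\}.$$

The absolute values in (5) matter only if $K$ takes negative values; see Remark B. We write $P^*$ and $E^*$ for probability and expectation given the data.

**Theorem 1.** *Let $1\le p<\infty$ and assume $(\mathcal K)$, $(\mathcal F)$ and $(\mathcal M)$. If $h\to0$ and $(m\wedge n)h^{5/2}\to\infty$, then*

$$\sup_x\big|P^*(\widetilde Z_{m,n}\le x)-\Phi(x)\big|\xrightarrow{p}0. \tag{6}$$

*In particular, $\widetilde Z_{m,n}\xrightarrow{d}N(0,1)$.*

The same argument handles a known weight function.

**Theorem 2.** *Let $w\ge0$ be bounded and integrable, with $\int fw>0$. Replace the last factor $f_{m+n}$ in (4) and in $\widetilde\eta$ by $w$, and the factor $f_{m+n}^2$ in $\widetilde\sigma^2$ by $w^2$. Under the assumptions of Theorem 1, its conclusions hold for the resulting statistic (taken to be zero if its denominator vanishes).*

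**Remark A.** Theorem 1 contains Theorem 2 of MP. They assume a moment generating function for the weights, $m/n\to c\in(0,\infty)$ and $nh^3/\log\log n\to\infty$, which imply our moment and bandwidth conditions. Their kernel condition implies $(\mathcal K)$.

Parts (ii) and (v) of their density condition, with either $w=1$ or $w=f$, bound $f$ and $f''$ almost everywhere. We understand this to refer to a density that is twice differentiable outside a finite set. Their own proof needs regularity of this kind, since their display (25) takes the bias to be uniformly $O(h)$. On each of the resulting intervals, the bounds on $f$ and $f''$ give a bound on $f'$, so $(\mathcal F)$ holds. Jumps of $f$ are allowed, and their tail and monotonicity conditions are not needed.

Theorem 2 likewise gives their Theorem 3 when the conditions on $f$ hold on the whole line. We do not treat densities that are irregular where $w$ vanishes. Their Theorem 1, on the statistic (1) itself, is a separate result and is neither used nor reproved here.

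**Remark B.** MP write powers such as $f_{m+n}^{(p+2)/2}$ without absolute values, which requires a convention if $f_{m+n}<0$. Any convention with $|x^q|\le|x|^q$ gives the same theorems. Indeed, in the notation of the proof below, $|g|^{1/2}\le A$ wherever $g<0$. A change of convention therefore alters $\widetilde\eta$ by $o_p(h^{1/2})$, by (11), and does not alter the limit of $\widetilde\sigma^2$.

### PROOF OF THEOREM 1

We use four classical results; see Petrov (1995) and Shorack and Wellner (1986). Let $\epsilon_i$ be iid with mean 0, variance 1 and a finite moment of order $3p$, and let $c_i$ be constants with $s^2=\sum c_i^2>0$. The Marcinkiewicz–Zygmund and Berry–Esseen inequalities give

$$E\Big|\sum c_i\epsilon_i\Big|^{3p}\le Cs^{3p}, \tag{7}$$

$$\sup_x\Big|P\Big(\sum c_i\epsilon_i\le sx\Big)-\Phi(x)\Big|\le Cs^{-1}\max_i|c_i|, \tag{8}$$

where $C$ depends only on $p$ and the law of $\epsilon_1$. Lyapunov's theorem says that sums of independent centered variables converge in law to $N(0,\sigma^2)$ if their variances tend to $\sigma^2>0$ and the sums of the third absolute moments tend to zero. By Kolmogorov's theorem, the empirical distribution function of $n$ iid observations is uniformly within $O_p(n^{-1/2})$ of $F$.

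Replacing $K(x)$ and $h$ by $aK(ax)$ and $ah$ leaves $\widetilde Z_{m,n}$ unchanged. We may thus assume that $K$ vanishes outside $[-1,1]$, and also that $h\le1$. Put $\ell=m\wedge n$. So that the proof will also cover Theorem 2, write $\omega=f_{m+n}$ for the weight function and $w=f$ for its limit.

List the $X_i$ and then the $Y_i$ as $\xi_1,\dots,\xi_{m+n}$. Let $\epsilon_1,\dots,\epsilon_{m+n}$ be the corresponding weights minus $E\delta_1$, and set

$$a_i=\sqrt{\frac{m}{n(m+n)}}\quad(i\le n),\qquad a_i=-\sqrt{\frac{n}{m(m+n)}}\quad(i>n).$$

Then $\sum a_i^2=1$ and $\max a_i^2\le1/\ell$. Define

$$S(t)=h^{-1/2}\sum_ia_iK\Big(\frac{t-\xi_i}h\Big)\epsilon_i,\qquad v(t)=E^*S^2(t),\qquad g=\kappa f_{m+n},$$

$$U=\sum_{i\le n}a_i\epsilon_i,\qquad V=\sum_{i>n}a_i\epsilon_i,\qquad b=Uf_{1,n}+Vf_{2,m}.$$

The difference inside the absolute value in (4), multiplied by $(mnh/(m+n))^{1/2}$, equals $S-h^{1/2}b$. Hence $\widetilde\sigma\widetilde Z_{m,n}=T_1+T_2+T_3$, where

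$$\begin{aligned}
T_1&=h^{-1/2}\int\big(|S|^p-E^*|S|^p\big)\,\omega,\\
T_2&=h^{-1/2}\int\big(E^*|S|^p-|g|^{p/2}E|N|^p\big)\,\omega,\\
T_3&=h^{-1/2}\int\big(|S-h^{1/2}b|^p-|S|^p\big)\,\omega.
\end{aligned}\tag{9}$$

**Step 1. Fixing the data.** Let $F_{1,n}$ and $F_{2,m}$ be the empirical distribution functions of the two samples. Put $A=|v-g|/(v+|g|)^{1/2}$, with $0/0=0$. We need two facts about the data:

$$\sup_x|F_{1,n}(x)-F(x)|+\sup_x|F_{2,m}(x)-F(x)|=o_p(h), \tag{10}$$

$$\int A\,|\omega|=o_p(h^{1/2}). \tag{11}$$

The first follows from Kolmogorov's theorem, since $\ell h^2\to\infty$. The second is a mean squared error calculation, given in the Appendix.

Every subsequence has a further subsequence along which (10) and (11) hold almost surely, with $o$ in place of $o_p$. It therefore suffices to prove $\widetilde Z_{m,n}\xrightarrow{d}N(0,1)$ for *fixed* data satisfying these two relations. In Steps 1–5 only the weights are random from here on, and we drop the stars. Constants $C$ may depend on the fixed data sequence, but not on $m$, $n$ or $t$.

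For a compactly supported function $L$ of bounded variation, let $L_1$ and $L_2$ be the two sums in (2) with $L$ in place of $K$. Integration by parts and (10) give $L_j(t)=\int L(x)f(t-hx)\,dx+o(1)$, uniformly in $t$. Thus

$$\sup_t|L_j(t)|\le C,\qquad L_j(t)\to f(t)\int L\quad\text{at every continuity point $t$ of $f$}. \tag{12}$$

The same holds for $h^{-1}\sum a_i^2L((t-\xi_i)/h)$, which is a convex combination of $L_1(t)$ and $L_2(t)$. In particular, $f_{1,n}$, $f_{2,m}$, $\omega$, $g$ and $v$ are uniformly bounded.

Scheffé's lemma, applied with $L$ equal to the positive and negative parts of $K$, gives $\int|\omega-w|\to0$. So, for uniformly bounded functions $\phi_{m,n}$ converging almost everywhere to $\phi$,

$$\int\phi_{m,n}\,\omega\to\int\phi\,w. \tag{13}$$

The same is true with $|\omega|$ in place of $\omega$. As a first consequence,

$$\widetilde\sigma^2=\sigma_1^2\int|g|^p\omega^2\to\sigma^2:=\sigma_1^2\int(\kappa f)^pw^2>0.$$

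It remains to show that $T_1\xrightarrow{d}N(0,\sigma^2)$, $T_2\to0$ and $T_3\xrightarrow{p}0$.

**Step 2. Three properties of $S$.** First, (7) gives

$$E|S(t)|^{3p}+E|U|^{3p}+E|V|^{3p}\le C. \tag{14}$$

Second, for every continuity point $t$ of $f$ and every $u$,

$$\big(S(t),S(t+hu)\big)\xrightarrow{d}(\kappa f(t))^{1/2}(N,N_u). \tag{15}$$

Indeed, the covariance matrix converges by (12), applied to $K^2(x)$, $K^2(x+u)$ and $K(x)K(x+u)$. The coefficients of the $\epsilon_i$ are $O((\ell h)^{-1/2})=o(1)$, so (8) and the Cramér–Wold device give (15).

Third, $S(t)$ involves only those $\epsilon_i$ for which $|\xi_i-t|\le h$. The restrictions of $S$ to sets at mutual distances greater than $2h$ are therefore independent. If $|\phi(x)|\le C(1+|x|^p)$ and $q$ is bounded and integrable, this and (14) give

$$\begin{aligned}
\operatorname{Var}\int\phi(S)\,q&=h\int\!\!\int_{-2}^2\operatorname{Cov}\big(\phi(S(t)),\phi(S(t+hu))\big)\,q(t)q(t+hu)\,du\,dt\\
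&\le Ch\,\|q\|_\infty\|q\|_1.
\end{aligned}\tag{16}$$

**Step 3. The term $T_1$.** Apply (16) with $\phi(x)=|x|^p$ and $q=\omega$. By (14) and (15), the covariance is bounded and converges almost everywhere to $(\kappa f(t))^p\operatorname{Cov}(|N|^p,|N_u|^p)$. Since translation is continuous in $L_1$, we also have $\omega(t)\omega(t+hu)\to w^2(t)$ in $L_1(\mathbb R\times[-2,2])$. Hence $\operatorname{Var}T_1\to\sigma^2$.

Cut the line into blocks $B_j$ of length $h^{4/5}$, separated by gaps of length $3h$, and let $G$ be the union of the gaps. Write $R(B)$ for $T_1$ with the integral restricted to $B$. The Lebesgue measure of $G$ within any bounded interval tends to zero, so (16) gives

$$ER(G)^2\le C\int_G|\omega|\le C\int|\omega-w|+C\int_Gw\to0.$$

The variables $R(B_j)$ are independent and centered, and only finitely many are nonzero. The variance of their sum $T_1-R(G)$ tends to $\sigma^2$. By Minkowski's inequality and (14),

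$$\sum_jE|R(B_j)|^3\le Ch^{-3/2}\sum_j\Big(\int_{B_j}|\omega|\Big)^3\le Ch^{-3/2}h^{8/5}\int|\omega|\to0.$$

Lyapunov's theorem yields $T_1\xrightarrow{d}N(0,\sigma^2)$.

**Step 4. The term $T_2$.** Fix $t$ with $v=v(t)>0$, and put $\theta=(\ell hv)^{-1/2}$. The probabilities $P(|S(t)/v^{1/2}|^p>x)$ and $P(|N|^p>x)$ differ by at most $C\theta$, by (8). Each is at most $Cx^{-3}$, by (7) and Markov's inequality. Integrating over $x$ gives

$$\big|E|S(t)|^p-v^{p/2}E|N|^p\big|\le Cv^{p/2}\int_0^\infty(\theta\wedge x^{-3})\,dx\le Cv^{p/2}\theta^{2/3}\le C(\ell h)^{-1/3},$$

because $v$ is bounded and $p/2>1/3$. The final bound is trivial if $v=0$. Since $p\ge1$ and $v,g$ are bounded,

$$\big|v^{p/2}-|g|^{p/2}\big|\le C\big|v^{1/2}-|g|^{1/2}\big|\le CA.$$

By (11), it follows that

$$|T_2|\le C(\ell h^{5/2})^{-1/3}+Ch^{-1/2}\int A|\omega|\to0.$$

**Step 5. The term $T_3$.** Put $\psi(x)=p|x|^{p-1}\operatorname{sgn}x$ and $W=U+V$. The fundamental theorem of calculus gives

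$$-T_3=W\int\psi(S)f\omega+\int\rho\,\omega,\qquad \rho=b\int_0^1\psi(S-yh^{1/2}b)\,dy-Wf\,\psi(S).$$

Let $t$ be a continuity point of $f$. By (12) and (14), $b(t)-Wf(t)\xrightarrow{p}0$. If $f(t)=0$, this implies $\rho(t)\xrightarrow{p}0$, since the factors involving $\psi$ are bounded in probability. If $f(t)>0$, the same conclusion holds because $\psi$ is continuous away from zero and the limit law of $S(t)$ has no atom there. Moreover, $|\rho|\le C(|S|+|U|+|V|)^p$, so $E|\rho(t)|^3\le C$. Thus $E|\rho(t)|\to0$ boundedly, and (13) gives $E\int|\rho\,\omega|\to0$.

Finally, $\int\psi(S)f\omega$ has variance $O(h)$ by (16). At continuity points with $f(t)>0$, (14) and (15) give

$$E\psi(S(t))\to E\psi\big((\kappa f(t))^{1/2}N\big)=0,$$

since $\psi$ is odd. So the mean of $\int\psi(S)f\omega$ tends to zero by (13). As $EW^2=1$, we conclude that $T_3\xrightarrow{p}0$.

Slutsky's theorem now gives $\widetilde Z_{m,n}\xrightarrow{d}N(0,1)$ for the fixed data. The distribution functions converge uniformly because $\Phi$ is continuous, which proves (6). Taking expectations gives the unconditional statement. $\square$

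### PROOF OF THEOREM 2

Take $\omega=w$ in the preceding proof. The uniform boundedness of $\omega$ and its convergence to $w$ are now trivial, and $\int fw>0$ ensures that $\sigma^2>0$. Only (11) needs a new verification, which is given in the Appendix. $\square$

## Appendix

### PROOF OF (11)

Here $E$ denotes expectation over the data, and the constants are nonrandom. Put

$$\beta(t)=\int_{-1}^1|f(t-hx)-f(t)|\,dx.$$

Let $D$ be the set of points within distance $h$ of a break point; it has Lebesgue measure $O(h)$. The function $\beta$ is bounded, $\beta\le Ch$ outside $D$, and $\int\beta\to0$ by continuity of translation in $L_1$.

Both $v(t)$ and $g(t)$ are kernel sums of independent terms. As estimators of $\kappa f(t)$, they have bias at most $C\beta(t)$ in absolute value and variance at most $C(f(t)+\beta(t))/(\ell h)$. Hence $d=|v-\kappa f|+|g-\kappa f|$ satisfies

$$e^2:=Ed^2\le C\Big(\frac{f+\beta}{\ell h}+\beta^2\Big). \tag{17}$$

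*The case $\omega=f_{m+n}$ (Theorem 1).* We have $A|g|\le d\,|g|^{1/2}$. The function $E|g|\le C(f+\beta)$ is bounded and has bounded integral. By (17) and $\ell h^2\to\infty$,

$$\int_{D^c}e^2\le\frac C{\ell h}+Ch\int\beta=o(h).$$

Two applications of the Cauchy–Schwarz inequality now give

$$E\int A|\omega|\le C\int e\,(E|g|)^{1/2}\le Ch+C\Big(\int_{D^c}e^2\Big)^{1/2}=o(h^{1/2}).$$

*The case $\omega=w$ (Theorem 2).* We always have $A\le|v-g|^{1/2}\le d^{1/2}$. If $f>0$, then also $A\le Cd/f^{1/2}$, because either $v\ge\kappa f/2$ or $d\ge\kappa f/2$. Thus

$$EA\le C\min\big(e^{1/2},\,e/f^{1/2}\big).$$

The set $D$ contributes $O(h)$ to $E\int Aw$. Outside $D$, (17) gives $e^2\le Ch(f+h)$. Treating $f<h$ and $f\ge h$ separately, we obtain $EA\le Ch^{1/2}$ there.

Now let $f$ be differentiable at $t$, as it is almost everywhere. If $f(t)>0$, then (17) gives $e(t)=o(h^{1/2})$. If $f(t)=0$, then $f'(t)=0$, so $\beta(t)=o(h)$ and $e(t)=o(h)$. In both cases $EA(t)=o(h^{1/2})$. Since $w$ is integrable, dominated convergence gives $E\int Aw=o(h^{1/2})$.

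For either weight function, (11) follows from Markov's inequality. $\square$
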